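# Optimal Termination Tail Bounds from Supermartingales That May Overshoot Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a supermartingale must reach $(-\infty,0]$ when its conditional absolute differences are at least $\delta>0$, and apply the answer to probabilistic loops. First, we replace the non-negativity and difference-boundedness assumed by Huang, Fu and Chatterjee with a bound $G$ on the expected overshoot below zero. For every continuous convex $G$ that decreases to zero, we determine the worst-case probability of surviving $k$ steps, up to constant factors. Second, for non-negative supermartingales we improve their bound $O(k^{-1/6})$ to $O(k^{-1/2})$, with the asymptotically optimal constant. Third, when the conditional second moments are at most $\sigma^2$ and no lower bound on the values is assumed, we show that the worst-case tail has order $k^{-\delta^2/(\delta^2+\sigma^2)}$. The upper bounds need no independence and hold under demonic non-determinism.

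## 1 Introduction

*Probabilistic Programs.* A probabilistic program draws random samples while it runs, so its number of loop iterations $T$ is a random variable. Even a loop that performs a fair random walk can have $T<\infty$ almost surely and $\mathbb E(T)=\infty$.

*Termination Problems.* For such loops the natural quantitative question is how fast $\mathbb P(T\ge k)$ tends to zero. We ask what conditions on a single iteration imply about this tail.

*Previous Results.* Huang, Fu and Chatterjee [7] (see also [3]) consider supermartingales with a *lower bound on conditional absolute difference* (LBCAD). They prove the following.

- *Bounded differences.* A non-negative, difference-bounded supermartingale with LBCAD gives the tail bound $O(k^{-1/2})$.
- *Unbounded differences.* Without difference-boundedness it gives $O(k^{-1/6})$.
- *No lower bound.* Without non-negativity, termination can fail. A separate theorem, based on the Central Limit Theorem, proves almost-sure termination for i.i.d. increments with non-positive mean and finite positive variance. It gives no rate, and its extension to non-determinism is left open.

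*Our Contributions.* We prove one theorem that covers all three cases. Throughout, we keep the supermartingale condition and LBCAD with constant $\delta$.

- *The worst case for each overshoot bound.* Let $G$ be continuous, convex and decreasing to zero. Suppose that the expected excess of a downward step over $v$ is at most $G(v)$ whenever $v$ is at least the current value. Then the worst-case tail has order
$$\exp\Big(-\int_1^{\sqrt k}\frac{\delta^2\,dv}{v\,(\delta^2+2vG(v))}\Big)$$
(Theorem 1). This gives necessary and sufficient conditions on $G$ for guaranteeing almost-sure termination, and for guaranteeing the rate $k^{-1/2}$.
- *Non-negative supermartingales.* Here $G=0$. From the initial value $x$, the tail is at most $(\sqrt{2/\pi}+o(1))\,x/(\delta\sqrt k)$, and the constant is optimal (Proposition 1).
- *Second moments without independence.* If the conditional second moments are at most $\sigma^2$, the worst-case exponent is exactly $\delta^2/(\delta^2+\sigma^2)$ (Theorem 3). If an adversary chooses among finitely many increment distributions of finite variance, the bound $O(k^{-1/2})$ holds (Corollary 2). This is the extension to non-determinism asked for in [7, Section 5].

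*Recent Related Work.* The rules of [13,14] prove almost-sure termination for more programs, but do not provide tail rates. The rules of [8,15] relax non-negativity, but require a strict expected decrease. Section 6 discusses these works and the probabilistic literature on which our proofs draw.

## 2 Preliminaries

### 2.1 Basic Notations and Concepts

We write $\mathbb N=\{1,2,\dots\}$, $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

**Processes.** Let $\Gamma=\{X_n\}_{n\ge0}$ be a real-valued process adapted to a filtration $\{\mathcal F_n\}$, with constant initial value $X_0=x>0$. Put
$$\Delta_n=X_{n+1}-X_n,\qquad Z=\min\{n\mid X_n\le0\},$$
where $\min\emptyset=\infty$. We write $\mathbb E_n$ for conditional expectation given $\mathcal F_n$. It is computed from a regular conditional distribution, so $\mathcal F_n$-measurable parameters may be treated as constants.

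**Envelopes.** An *envelope* is a continuous, convex, non-increasing function $G:[0,\infty)\to[0,\infty)$ that tends to $0$ at infinity. Given $\delta>0$, its *rate function* is
$$S(s)=\exp\int_1^s\frac{\delta^2\,dv}{v\,(\delta^2+2vG(v))}\qquad(s\ge1).\tag{1}$$
The integrand lies in $(0,1/v]$. Hence $S(s)\le S(ts)\le tS(s)$ for $t\ge1$.

### 2.2 The Semantics of Probabilistic Loops

We consider loops **while** $\phi$ **do** $Q$ **od** over a countable set of valuations. For each valuation $\mathbf x\models\phi$, the body determines a finite non-empty set $\mathcal D(\mathbf x)$ of distributions for the next valuation. A *scheduler* picks one of them in each iteration and may use the whole history. The loops of [7] are the case $|\mathcal D(\mathbf x)|=1$.

An initial valuation $\mathbf x_0\models\phi$ and a scheduler determine a random sequence $\mathbf x_0,\mathbf x_1,\dots$. The *termination time* is $T=\min\{n\mid\mathbf x_n\not\models\phi\}$. The time used in [7] is larger by one.

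## 3 Supermartingale Based Approach with Overshoot

We state the results for stochastic processes first, and then transfer them to loops.

**Definition 1.** Let $\delta>0$ and let $G$ be an envelope. We call $\Gamma$ a *$(\delta,G)$-process* with *offset* $v_0\ge0$ if for every $n$, almost surely on $\{Z>n\}$:

- (A1) $\mathbb E_n|\Delta_n|<\infty$ and $\mathbb E_n\Delta_n\le0$;
- (A2) $\mathbb E_n|\Delta_n|\ge\delta$;
- (A3) $\mathbb E_n(\Delta_n^--v)^+\le G(v)$ for all $v\ge X_n+v_0$.

Condition (A2) is LBCAD. For $v=X_n+d$, the left side of (A3) is the expected amount by which $X_{n+1}$ falls below $-d$. Thus (A3) does not restrict upward steps, or downward steps that remain non-negative. A process bounded below by $-v_0$ satisfies it with $G=0$.

**Theorem 1 (Worst-Case Tails).** *Let $\delta>0$, and let $G$ be an envelope with rate function $S$.*

1. *There is $C=C(\delta,G,v_0)$ such that every $(\delta,G)$-process with offset $v_0$ satisfies*
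$$\mathbb P(Z\ge k)\le C\,\frac{S(1+x)}{S(\sqrt k)}\qquad(k\in\mathbb N).$$
2. *There are $c=c(\delta,G)>0$ and a time-homogeneous Markov chain with the following property. From every initial value $x\in\delta\mathbb N$, the chain is a martingale and a $(\delta,G)$-process with offset $0$, and*
$$\mathbb P(Z\ge k)\ge c\,\min\Big\{1,\frac{S(1+x)}{S(\sqrt k)}\Big\}\qquad(k\in\mathbb N).$$

*Key Proof Ideas.* Take $\delta=1$. We transform the process by a concave increasing function $f$ that is cut off at zero. LBCAD lowers the expected value of $f$ by about $|f''|/2$, and the cut-off raises it by at most about $f'G(f/f')$. We therefore solve
$$f''=-2f'\,G(f/f'),$$
and find that $f\asymp S$. A perturbation of this solution turns every $(1,G)$-process into a non-negative supermartingale.

For the lower bound we use *jump walks*. A jump walk is given by numbers $a_x,p_x$ ($x\in\mathbb N$) with $0\le xp_x\le a_x\le\frac12$, where $a_x=0$ whenever $p_x=0$. Its increment $\Delta$ at $x\in\mathbb N$ has the following distribution.

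| increment | $+1$ | $-1$ | $0$ | $-a_x/p_x$ |
|---|---|---|---|---|
| probability | $\frac12$ | $\frac12-a_x$ | $a_x-p_x$ | $p_x$ |

The last move is the *long jump*. It is omitted if $p_x=0$, and otherwise lands in $(-\infty,0]$. Non-positive states are absorbing. With the convention $0/0=0$, we have
$$\mathbb E\Delta=0,\quad\mathbb E|\Delta|=1,\quad\mathbb E\Delta^2=1-a_x+\frac{a_x^2}{p_x},\quad\mathbb E(\Delta^--v)^+=(a_x-p_xv)^+\ \ (v\ge1).\tag{2}$$
In the chain of part 2, each line $v\mapsto a_x-p_xv$ is either zero or a supporting line of $G$ at a point of $[x,\infty)$. The full proof is in Appendix B. ∎

**Corollary 1 (Integral Tests).** *Fix $\delta>0$ and an envelope $G$.*

1. *Every $(\delta,G)$-process has $Z<\infty$ almost surely if and only if $\int_1^\infty\frac{dv}{v(1+vG(v))}=\infty$.*
2. *Every $(\delta,G)$-process has $\mathbb P(Z\ge k)=O(k^{-1/2})$ if and only if $\int_0^\infty G(v)\,dv<\infty$. In this case $S(s)\asymp s$.*

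*Proof.* By Theorem 1, the first property is equivalent to $S(s)\to\infty$, which is the stated condition. The second property is equivalent to the boundedness of
$$\log\frac{s}{S(s)}=\int_1^s\frac{2G(v)}{\delta^2+2vG(v)}\,dv .$$
The integrand is within constant factors of the non-increasing function $g(v)=\min\{G(v),1/v\}$. If $G$ is integrable, so is $g$. If $g$ is integrable, then $vg(v)\to0$. Hence $g=G$ for large $v$, and $G$ is integrable. ∎

**Example 1.** Suppose $G(v)\asymp(\log v)^\beta/v$ for large $v$. Almost-sure stopping is guaranteed exactly when $\beta\le1$, and the rate $k^{-1/2}$ exactly when $\beta<-1$. In particular, almost-sure stopping can be guaranteed for some classes of overshoots with infinite variance.

In the non-negative case we also determine the constant.

**Proposition 1 (Non-negative Supermartingales).** *Let $\gamma_k$ be the least number such that*
$$\mathbb P(Z\ge k)\le\gamma_k\,\frac{x}{\delta\sqrt k}$$
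*for all $x,\delta>0$ and all non-negative processes satisfying (A1) and (A2). Then $\gamma_k\le3$ for every $k$, and $\gamma_k\to\sqrt{2/\pi}$.*

*Key Proof Ideas.* A truncated quadratic function gives $\gamma_k\le3$. We then use the survival probability of Brownian motion as a time-dependent test function, and sum the errors with the help of the first bound. The simple random walk attains the limit. The full proof is in Appendix B. ∎

This strengthens both Propositions 1 and 2 of [7]. We now turn to loops.

**Definition 2 (Signed Supermartingale Maps).** A real function $h$ on valuations is a *signed supermartingale map* with parameters $(\delta,G,v_0)$ if the following hold for every $\mathbf x\models\phi$ and every $\mu\in\mathcal D(\mathbf x)$. Here $D=h(\mathbf x')-h(\mathbf x)$, and $\mathbf x'$ has distribution $\mu$.

- (S1) $h(\mathbf x)>0$;
- (S2) $\delta\le\mathbb E|D|<\infty$ and $\mathbb ED\le0$;
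- (S3) $\mathbb E(D^--v)^+\le G(v)$ for all $v\ge h(\mathbf x)+v_0$.

**Theorem 2 (Soundness).** *Let $h$ be a signed supermartingale map with parameters $(\delta,G,v_0)$. Under every scheduler,*
$$\mathbb P(T\ge k)\le C\,\frac{S(1+h(\mathbf x_0))}{S(\sqrt k)},$$
*where $C$ depends only on the parameters. If $\int_1^\infty\frac{dv}{v(1+vG(v))}=\infty$, the loop terminates almost surely.*

*Proof.* Put $X_n=h(\mathbf x_n)$ for $n\le T$, and $X_{n+1}=X_n-\delta$ for $n\ge T$. This is a $(\delta,G)$-process with offset $\max\{v_0,\delta\}$. By (S1) we have $T\le Z$. Apply Theorem 1. ∎

Every supermartingale map of [7], restricted to the loop entry, satisfies Definition 2 with $G=0$. Hence the conclusion of [7, Theorem 1] holds without its difference-boundedness condition (D4).

## 4 Second Moment Based Approach

The Central Limit Theorem approach of [7] assumes finite variance and independence. We now determine what a variance bound gives when independence is dropped.

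**Theorem 3 (Exact Exponent).** *Let $0<\delta\le\sigma$ and*
$$\theta=\frac{\delta^2}{\delta^2+\sigma^2}.$$
*There are $c,C>0$, depending only on $\delta$ and $\sigma$, such that the following hold.*

1. *If (A1), (A2) and $\mathbb E_n\Delta_n^2\le\sigma^2$ hold on $\{Z>n\}$ for all $n$, then $\mathbb P(Z\ge k)\le C\,((1+x)^2/k)^\theta$ for all $k\in\mathbb N$.*
2. *Some Markov martingale satisfies these conditions and has $\mathbb P(Z\ge k)\ge c\min\{1,((1+x)^2/k)^\theta\}$ for all $x\in\delta\mathbb N$ and $k\in\mathbb N$.*

*Proof.* By scaling we may take $\delta=1$. Put $\kappa=\sigma^2-1$. For $d\ge0$, let $G^{(d)}(v)=\kappa/(4(v-d))$ for $v\ge d+1$, and extend it to $[0,d+1]$ by its tangent line. This is an envelope. Its integrand in (1) is
$$\frac1{v(1+\kappa/2)}+O(v^{-2})=\frac{2\theta}{v}+O(v^{-2}),$$
so its rate function satisfies $S(s)\asymp s^{2\theta}$.

For part 1, let $\mu=\mathbb E_n|\Delta_n|\in[1,\sigma]$ and $v>\sigma$. Apply the inequality $z^+\le(z+r)^2/(4r)$, valid for $r>0$, with $z=|\Delta_n|-v$ and $r=v-\mu$. It gives
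$$\mathbb E_n(\Delta_n^--v)^+\le\frac{\mathbb E_n(|\Delta_n|-\mu)^2}{4(v-\mu)}\le\frac{\kappa}{4(v-\sigma)}.$$
Thus $\Gamma$ is a $(1,G^{(\sigma)})$-process with offset $\sigma+1$, and Theorem 1 applies.

For part 2, take the jump walk that Theorem 1 provides for $G^{(0)}$. Each pair $(a_x,p_x)$ is either $(0,0)$ or $(\kappa/(2t),\kappa/(4t^2))$ for some $t\ge1$. By (2), its second moments are at most $1+\kappa=\sigma^2$. ∎

The exponent is below $1/2$ whenever $\sigma>\delta$. This slower decay occurs for an ordinary integer program.

**Example 2.** Let $r$ be uniform on $\{0,1\}$. Let $s_1,s_2$ take values in $\mathbb N$ with $\mathbb P(s_i\ge j)=1/j$. All samples are independent.

```
while x >= 1 do
  b := r; y := s1; z := s2;
  if b >= 1 then x := x + 1
  else if y <= x - 1 then x := x - 1
  else if z >= 4*x then x := -3*x else skip fi fi fi
od
```

The variable $x$ performs the jump walk with $a_x=1/(2x)$ and $p_x=1/(8x^2)$. By (2), Theorem 3 applies with $\delta=1$ and $\sigma^2=3$, so $\mathbb P(T\ge k)=O(k^{-1/4})$.

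For the converse we use Lemma 4 of Appendix A with $g(x)=\sqrt x$. The left side of its condition (5) is at least $(-\frac18+\frac14)x^{-3/2}-O(x^{-7/2})$. The right side is at most $\frac18x^{-3/2}-\frac18x^{-2}$. So (5) holds when $x_0$ is large, and $\mathbb P(T\ge k)=\Theta(k^{-1/4})$ from every positive initial value. ∎

If only finitely many increment distributions are available, there is no such loss.

**Corollary 2 (Branching Incremental Loops).** *Suppose that each iteration first selects $j\in\{1,\dots,l\}$, by tests on the current valuation or by demonic choice. It then draws a fresh sample $\mathbf r$ from a fixed distribution and executes $\mathbf x:=\mathbf x+\mathbf A_j\mathbf r$. Let $h(\mathbf x)=\mathbf a^{\mathrm T}\mathbf x+b$ be positive whenever $\mathbf x\models\phi$. Suppose that each $\xi_j=\mathbf a^{\mathrm T}\mathbf A_j\mathbf r$ satisfies $\mathbb E\xi_j\le0$ and $0<\mathbb E\xi_j^2<\infty$. Then*
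$$\mathbb P(T\ge k)\le C\,(1+h(\mathbf x_0))/\sqrt k,$$
*with $C$ independent of $k$, $\mathbf x_0$ and the scheduler.*

*Proof.* Take $\delta=\min_j\mathbb E|\xi_j|$, $G(v)=\sum_j\mathbb E(\xi_j^--v)^+$ and $v_0=0$. Then $G$ is an envelope, $h$ is a signed supermartingale map, and $\int_0^\infty G=\frac12\sum_j\mathbb E(\xi_j^-)^2<\infty$. Apply Theorem 2 and Corollary 1. ∎

The case $l=1$ is the setting of [7, Theorem 3]. In that case the rate is classical for random walks.

## 5 Applicability of the Results

Theorem 2 uses only the distribution of the valuation after one execution of the body. It therefore applies when the body contains almost-surely terminating inner loops without non-determinism, provided (S1)–(S3) can be verified for the whole body. The time $T$ then counts outer iterations.

Our optimality statements concern classes of processes: no better order of decay follows from the given parameters alone. An individual program may terminate faster. We do not claim that every almost-surely terminating loop has a signed supermartingale map.

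## 6 Related Works

*Proof Rules.* McIver, Morgan, Kaminski and Katoen [14] allow the required progress to depend on the value of a non-negative supermartingale. Majumdar and Sathiyanarayana [13] give sound and complete rules for almost-sure termination. Descent supermartingales [8] need not be non-negative, but have bounded differences and a strict expected decrease. Takisaka, Qing and Zhang [15] treat weakly non-negative ranking certificates through a fractional power of their positive part. Our transformation is of the same kind, but is matched to $G$ and allows zero drift.

*Martingale Theory.* Qualitative results on the oscillation of martingales with comparable conditional first and second moments go back to Gundy [6] and Davis [4]. Burkholder and Gundy [2] prove maximal inequalities under such conditions. We therefore claim no novelty for almost-sure stopping in Section 4, or for the existence of some polynomial rate there. Klass and de la Peña [10] prove almost-sure level crossing for non-convergent martingales whose expected overshoot, given the crossing time, is bounded. Kesten and Lawler [9] study the related problem of interlacing two heavy-tailed fair games. To our knowledge, the matching bounds of Theorem 1 and the exponent in Theorem 3 are new.

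*Proof Techniques.* Concave Lyapunov functions for critical processes are due to Lamperti [11], and were developed for passage times in [1]. Denisov and Wachtel [5, Appendix A] use integrated tails to build a positive supermartingale for a killed random walk. Our Lemma 2 adapts the standard quadratic argument for hitting times in [12, Chapter 17]. Lemma 1, which rests on a linear lower bound for the Huber function, lets that argument work with first absolute moments.

## 7 Conclusion

Under LBCAD and a convex bound on the expected overshoot, one explicit integral gives the worst-case tail of the stopping time up to constants. This unifies the two approaches of [7] and extends them to non-determinism. The best leading constant for $G\ne0$, and the automatic synthesis of signed supermartingale maps, remain open.

## A Auxiliary Lemmas

**Lemma 1 (One Step).** *Let $\varphi$ be concave and continuously differentiable on an interval $I\supseteq[y-1,y+1]$. Suppose $\varphi''\le-m\le0$ on $(y-1,y+1)$. Then, whenever $y+u\in I$,*
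$$\varphi(y+u)\le\varphi(y)+\varphi'(y)u-m\big(|u|-\tfrac12\big).$$

*Proof.* For $y+t\in I$ we have $\operatorname{sgn}(t)\,(\varphi'(y)-\varphi'(y+t))\ge m\min\{|t|,1\}$. Integrate, and use $\int_0^{|u|}\min\{t,1\}\,dt\ge|u|-\frac12$. ∎

**Lemma 2 (LBCAD below a Level).** *Let $\{W_n\}$ be a non-negative supermartingale, $Z$ any stopping time, $k\in\mathbb N$ and $\eta>0$. Suppose that for all $n$ we have $\mathbb E_n|W_{n+1}-W_n|\ge\eta$ on $\{Z>n,\ W_n\le\eta\sqrt k\}$. Then*
$$\mathbb P(Z\ge k\mid\mathcal F_0)\le\frac{3W_0}{\eta\sqrt k}.$$

*Proof.* By scaling, let $\eta=1$. Put $B=\sqrt{k+1}$ and
$$\chi(s)=\tfrac12\big(B^2-((B-s)^+)^2\big)\qquad(s\in\mathbb R).$$
This function is concave, non-decreasing and continuously differentiable. It satisfies $\chi''=-1$ on $(-\infty,B)$, $\chi(B-1)=k/2$, and $0\le\chi(s)\le Bs$ for $s\ge0$.

Let $\tau=Z\wedge\min\{n\mid W_n\ge B-1\}$. On $\{\tau>n\}$ we have $W_n<B-1\le\sqrt k$, so Lemma 1 gives $\mathbb E_n\chi(W_{n+1})\le\chi(W_n)-\frac12$. Hence
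$$U_n=\chi(W_{n\wedge\tau})+\tfrac12(n\wedge\tau)$$
is a non-negative supermartingale.

If $Z\ge k$, then either $\tau\ge k$, or $\tau<k$ and $W_\tau\ge B-1$. In both cases $U_k\ge k/2$. Markov's inequality bounds the conditional probability by $2BW_0/k\le3W_0/\sqrt k$. ∎

Next let $H:[0,\infty)\to[0,\frac16]$ be continuous and non-increasing. Write $S_H$ for the function (1) with $\delta=1$ and with $H$ in place of $G$. Since $H$ is bounded, the map $v\mapsto\int_0^v\frac{dt}{1+2tH(t)}$ is an increasing bijection of $[0,\infty)$. Let $w$ be its inverse, and put
$$\lambda(y)=H(w(y)),\qquad f(y)=\int_0^y\exp\Big(-2\int_0^z\lambda(t)\,dt\Big)dz.$$
Then $w(0)=f(0)=0$ and
$$w'=1+2\lambda w,\qquad f''=-2\lambda f',\qquad0<f'\le1,\qquad w(y)\ge y.\tag{3}$$
The functions $\lambda$, $f'$ and $-f''$ are non-increasing.

**Lemma 3 (Scale Function).** *We have $f=wf'$ and*
$$f(y)\lambda(y)\le\tfrac12,\qquad f(y)\le f(w(y))\le2f(y),\qquad f(s)\asymp S_H(s)\quad(s\ge1).\tag{4}$$

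*Proof.* Both $w$ and $f/f'$ solve the linear equation $z'=1+2\lambda z$ with $z(0)=0$, so they coincide. Next,
$$1\ge f'(0)-f'(y)=2\int_0^y\lambda f'\ge2\lambda(y)f(y).$$
Monotonicity and concavity give $f(y)\le f(w(y))\le f(y)+f'(y)w(y)=2f(y)$. Finally,
$$(\log f)'=\frac1w=\frac{w'}{w(1+2wH(w))}.$$
So $f(y)$ is a constant multiple of $S_H(w(y))$ on the set where $w(y)\ge1$. Taking $y=w^{-1}(s)$ proves the last claim. ∎

**Lemma 4 (Survival of Jump Walks).** *Consider a jump walk with $p_x\le5/x^2$ for all $x\in\mathbb N$. Let $g:[0,\infty)\to[0,\infty)$ be concave and strictly increasing, and let $x_0\in\mathbb N$. Suppose that for all integers $x>x_0$,*
$$\tfrac12\big(g(x+1)-2g(x)+g(x-1)\big)+a_x\big(g(x)-g(x-1)\big)\ge p_x\big(g(x)-g(x_0)\big).\tag{5}$$
*Then there is $c>0$ such that $\mathbb P(Z\ge k)\ge c\min\{1,g(x)/g(\sqrt k)\}$ for all $k\in\mathbb N$ and all initial values $x\in\mathbb N$.*

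*Proof.* Put $M=x_0+\lceil5\sqrt k\rceil$ and $N=2M$.

*Reaching $N$.* Let $u(x)=g(x)-g(x_0)$ for $x\ge x_0$, and $u(x)=0$ for $x<x_0$. Condition (5) says that the expected change of $u$ is non-negative at each state $x>x_0$.

Start at $x_0<x\le N$, and stop the walk when it first lies outside $\{x_0+1,\dots,N-1\}$. This happens almost surely, because each step goes up with probability $\frac12$. The stopped process $u(X_n)$ is a bounded submartingale with final value $0$ or $u(N)$. So the walk reaches $N$ with probability at least
$$\frac{u(x)}{u(N)}\ge\Big(1-\frac{g(x_0)}{g(x_0+1)}\Big)\frac{g(x)}{g(N)}.$$
From $1\le x\le x_0$, the walk reaches $x_0+1$ with probability at least $2^{-x_0}$. Also $N\le(2x_0+12)\sqrt k$, so concavity gives $g(N)\le(2x_0+12)g(\sqrt k)$. Hence from every $1\le x\le N$ the walk reaches $N$ with probability at least $c'g(x)/g(\sqrt k)$, where $c'>0$ is independent of $x$ and $k$.

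*Surviving from $x\ge N$.* Let $\rho=\min\{n\mid X_n\le M\}$. The probability of a long jump at some step $n<k\wedge\rho$ is at most $5k/M^2\le\frac15$.

Let $D_n=\Delta_n$ if $n<\rho$ and step $n$ is not a long jump, and let $D_n=0$ otherwise. Then $|D_n|\le1$ and $\mathbb E_nD_n\ge0$. If $\rho\le k$ and no long jump occurs before $\rho$, then the martingale $\sum_{i<n}(D_i-\mathbb E_iD_i)$ is at most $-M$ for some $n\le k$. By Doob's maximal inequality, this has probability at most $k/M^2\le\frac1{25}$.

Thus $\mathbb P(Z\ge k)\ge\mathbb P(\rho>k)\ge\frac34$ from every $x\ge N$. The strong Markov property combines the two estimates. ∎

## B Proofs of the Tail Bounds

For Theorem 1 it suffices to treat $\delta=1$. Indeed, $\Gamma$ is a $(\delta,G)$-process exactly when $\Gamma/\delta$ is a $(1,\tilde G)$-process, where $\tilde G(v)=G(\delta v)/\delta$ and the offset is divided by $\delta$. The new rate function is (1) with the limits of integration replaced by $\delta$ and $\delta s$, so it is within constant factors of $S$. Also $S(1+x/\delta)\asymp S(1+x)$.

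We put $G_0=\min\{G,\frac1{12}\}$. Since $G_0(v)=G(v)$ for large $v$, we have $S_{G_0}\asymp S$.

### Proof of Theorem 1, Part 1

*Step 1: a perturbed envelope.* Let
$$H(v)=G_0(v)\big(1+12\,G_0(v/4)\big).$$
This function is continuous and non-increasing, and $G_0\le H\le2G_0\le\frac16$. Using $(1+z)^2\ge\max\{z^2,4z\}$ for $z\ge0$, we get
$$0\le\frac1{v(1+2vG_0(v))}-\frac1{v(1+2vH(v))}\le\frac{24\,G_0(v)G_0(v/4)}{(1+2vG_0(v))^2}\le\frac6{v^2}+3\,\frac{G_0(v/4)-G_0(v)}v .$$
The right side is integrable on $[1,\infty)$, because for every $s\ge1$,
$$\int_1^s\frac{G_0(v/4)-G_0(v)}v\,dv\le\int_{1/4}^1\frac{G_0(v)}v\,dv .$$
Hence $S_H\asymp S$. Let $w,\lambda,f$ be the functions associated with $H$ in Appendix A. By Lemma 3, $f\asymp S$ on $[1,\infty)$.

*Step 2: a non-negative supermartingale.* Choose $b\ge\max\{1,v_0\}$ with $G(b)\le\frac1{12}$. Define
$$F(y)=\begin{cases}f(y)+5&\text{if }y\ge0,\\0&\text{if }y<0,\end{cases}\qquad W_n=F(X_{n\wedge Z}+b).$$
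Work on $\{Z>n\}$, and put
$$y=X_n+b,\qquad v=w(y+1),\qquad m=-f''(y+1)=2H(v)f'(y+1),\qquad q=f'(y)+m.$$
By (3), the monotonicity of $\lambda$ and the bound $\lambda\le\frac16$,
$$\frac q{f'(y+1)}\le e^{2\lambda(y)}+2\lambda(y)\le1+6\lambda(y).\tag{6}$$
We have $vf'(y+1)=f(y+1)\le f(y)+1$. So (4) and (6) give
$$qv\le(1+6\lambda(y))(f(y)+1)\le f(y)+5=F(y).\tag{7}$$
We claim that for every real $u$,
$$F(y+u)\le F(y)+f'(y)u-m\big(|u|-\tfrac12\big)+q\,(u^--v)^+.\tag{8}$$
For $u\ge-y$ this follows from Lemma 1 on $[0,\infty)$, since $y\ge1$ and $-f''$ is non-increasing. For $u<-y$ the left side is $0$. The right side then equals $F(y)+\frac m2-q\min\{u^-,v\}$, which is non-negative by (7).

Since $v\ge y\ge X_n+v_0$, condition (A3) applies at $v$. Since $v\ge b$, we have $G(v)=G_0(v)$. Substituting $u=\Delta_n$ in (8) and using (A1)–(A3), we obtain
$$\mathbb E_nW_{n+1}-W_n\le-\frac m2+q\,G_0(v).\tag{9}$$
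On $[1,\infty)$ we have $w'\le1+w/3\le4w/3$. Hence $w(y)\ge e^{-4/3}v\ge v/4$, and therefore $\lambda(y)\le2G_0(v/4)$. Now (6) yields
$$q\,G_0(v)\le f'(y+1)\big(1+12\,G_0(v/4)\big)G_0(v)=f'(y+1)H(v)=\frac m2 .$$
By (9), $\{W_n\}$ is a non-negative supermartingale.

*Step 3: LBCAD for the transformed process.* For $z\ge0$ we have
$$F(y)-F(y-z)\ge f'(y)\min\{z,y\}.$$
For $z\le y$ this is concavity, and for $z>y$ it follows from $F(y)\ge f(y)\ge yf'(y)$. Conditions (A1) and (A2) imply $\mathbb E_n\Delta_n^-\ge\frac12$. Thus, on $\{Z>n\}$, condition (A3) at $y$ gives
$$\mathbb E_n|W_{n+1}-W_n|\ge f'(y)\,\mathbb E_n\min\{\Delta_n^-,y\}\ge f'(y)\big(\tfrac12-G(y)\big)\ge\tfrac13f'(y).\tag{10}$$

*Step 4: the tail bound.* Let $R=w^{-1}(\sqrt k)$ and $\eta=f'(R)/3$, so that $\eta\sqrt k=f(R)/3$. If $Z>n$ and $W_n\le\eta\sqrt k$, then $f(y)\le f(R)$. Hence $y\le R$ and $f'(y)\ge f'(R)$. By (10), Lemma 2 applies. Together with (4) it gives
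$$\mathbb P(Z\ge k)\le\frac{9F(x+b)}{f(R)}\le\frac{18F(x+b)}{f(\sqrt k)}.$$
Finally, $F(x+b)\le f(1+x)+b+5$, and $f\asymp S\ge1$ on $[1,\infty)$. This proves part 1. ∎

### Proof of Theorem 1, Part 2

*Step 1: the chain.* Now let $w,\lambda,f$ be associated with $H=G_0$. Again $f\asymp S$ on $[1,\infty)$. For $v>0$, let $-p(v)$ be the right derivative of $G$ at $v$, and put $a(v)=G(v)+vp(v)$. By convexity,
$$a(v)-p(v)t\le G(t)\qquad(t\ge0).\tag{11}$$
Taking $t=v/2$ shows that $a(v)\le2G(v/2)$, which tends to $0$. If $p(v)=0$, then $G$ is constant on $[v,\infty)$, so $G(v)=a(v)=0$.

Choose $x_0\in\mathbb N$ such that $a(v)\le\frac1{12}$ for all $v\ge x_0$. Define
$$(a_x,p_x)=\begin{cases}(0,0)&\text{if }1\le x\le x_0,\\ \big(a(w(x)),\,p(w(x))\big)&\text{if }x>x_0.\end{cases}$$
Since $w(x)\ge x$, we have $xp_x\le a_x\le\frac1{12}$, so these numbers define a jump walk. By (2) and (11), it is a martingale and a $(1,G)$-process with offset $0$. It remains to check the hypotheses of Lemma 4 with $g(x)=f(x+1)$.

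*Step 2: long jumps are rare.* Suppose $p_x>0$, and let $v=w(x)$. For $0\le t\le v$, inequality (11) and the bound $a_x\le\frac1{12}$ give
$$p_x(v-t)\le a_x-p_xt\le G_0(t).$$
By the definition of $w$, and by symmetry about $v/2$,
$$x=\int_0^v\frac{dt}{1+2tG_0(t)}\le\int_0^v\frac{dt}{1+2p_xt(v-t)}\le2\int_0^\infty\frac{dt}{1+2p_xt^2}=\frac\pi{\sqrt{2p_x}}.$$
Hence $p_x\le\pi^2/(2x^2)\le5/x^2$.

*Step 3: condition (5).* Fix $x>x_0$, and put $d=g(x)-g(x-1)=f(x+1)-f(x)$. As $\lambda$ and $f'$ are non-increasing,
$$\tfrac12\big(g(x+1)-2g(x)+g(x-1)\big)=-\int_0^1\!\!\int_0^1(\lambda f')(x+s+t)\,ds\,dt\ge-\lambda(x)\,d.\tag{12}$$
Also
$$d\ge f'(x)\int_0^1e^{-2\lambda(x)s}\,ds\ge f'(x)(1-\lambda(x)).$$
Since $f'(y)\ge e^{-y/6}$, we have $g(x_0)\ge f(2)\ge6(1-e^{-1/3})>\frac32$. Lemma 3 now gives
$$w(x)\,d\ge f(x)(1-\lambda(x))\ge f(x)-\tfrac12\ge g(x)-\tfrac32\ge g(x)-g(x_0).$$
Consequently,
$$a_xd-p_x\big(g(x)-g(x_0)\big)\ge\big(a_x-p_xw(x)\big)d=G(w(x))\,d\ge\lambda(x)\,d.$$
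Adding (12) proves (5). Lemma 4 completes the proof, because $g(x)\asymp S(1+x)$ and $g(\sqrt k)\asymp S(\sqrt k)$. ∎

### Proof of Proposition 1

Scale so that $\delta=1$, and stop the process at $Z$. It is then a non-negative supermartingale that equals $0$ from time $Z$ on. Lemma 2, applied from time $N$, gives
$$\mathbb P(Z\ge N+j\mid\mathcal F_N)\le\min\{1,\,3X_N/\sqrt j\}\qquad(N\ge0,\ j\ge1).\tag{13}$$
Taking $N=0$ shows $\gamma_k\le3$. For the simple random walk started at $1$, the reflection principle gives
$$\mathbb P(Z>n)=2^{-n}\binom n{\lfloor n/2\rfloor}\sim\sqrt{\frac2{\pi n}}.$$
Hence $\liminf_k\gamma_k\ge\sqrt{2/\pi}$.

For the reverse inequality, let $\psi(t,y)=2\Phi(y/\sqrt t)-1$, where $\Phi$ is the standard normal distribution function. On $y\ge0$ this function is increasing and concave in $y$, and $\psi(t,y)\le\sqrt{2/\pi}\,y/\sqrt t$. Moreover, uniformly in $y$,
$$\psi_t=\tfrac12\psi_{yy},\qquad\psi(t,0)=\psi_{yy}(t,0)=0,\qquad\psi_{yyy}=O(t^{-3/2}),\qquad\psi_{tt}=O(t^{-2}).$$
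Let $t\ge1$. On $\{Z>n\}$, with $y=X_n$, we have
$$\mathbb E_n\psi(t,X_{n+1})\le\psi(t,y)+\tfrac12\psi_{yy}(t,y)+O(t^{-3/2}).$$
For $y\ge1$ this follows from Lemma 1 with $m=\min_{|z-y|\le1}|\psi_{yy}(t,z)|$. For $y<1$ it follows from Jensen's inequality, since then $\psi_{yy}(t,y)=O(t^{-3/2})$. Taylor's formula in $t$ now gives an absolute constant $K$ such that
$$\mathbb E_n\psi(t,X_{n+1})\le\psi(t+1,X_n)+Kt^{-3/2}\,\mathbf 1_{Z>n}.\tag{14}$$

Fix $\varepsilon>0$ and $t_0\in\mathbb N$. Choose $j\in\mathbb N$ with $(1+\varepsilon)\psi(t_0,\sqrt j/3)\ge1$. By concavity and monotonicity,
$$\min\{1,3y/\sqrt j\}\le(1+\varepsilon)\,\psi(t_0,y)\qquad(y\ge0).$$
Let $k>j$ and $N=k-j$. By (13), we have $\mathbb P(Z\ge k)\le(1+\varepsilon)\,\mathbb E\psi(t_0,X_N)$. Iterating (14) and using $\mathbb P(Z\ge i)\le3x/\sqrt i$, we get
$$\mathbb E\psi(t_0,X_N)\le\psi(t_0+N,x)+3Kx\sum_{i=1}^N\frac{(t_0+N-i)^{-3/2}}{\sqrt i}.$$
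The terms with $i\le N/2$ sum to at most $4/N$. The remaining terms sum to at most $\sqrt{2/N}\sum_{t\ge t_0}t^{-3/2}\le3\sqrt{2/(Nt_0)}$. These bounds are uniform in $x$ and in the process, so
$$\limsup_k\gamma_k\le(1+\varepsilon)\Big(\sqrt{2/\pi}+\frac{13K}{\sqrt{t_0}}\Big).$$
Letting $t_0\to\infty$ and $\varepsilon\to0$ completes the proof. ∎
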